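# Optimal controls for scalar backward stochastic partial differential equations: transversality in place of convexity in the control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the existence of optimal controls, adapted to the given Brownian filtration, for linear backward stochastic partial differential equations with random coefficients and a strictly convex state cost. Meng, Shen and Shi proved existence when the cost is also convex in the control and the Hamiltonian has a Lipschitz minimizer. We first solve their Hamiltonian system as an inclusion, without Lipschitz or strong monotonicity conditions. Our main result concerns scalar second-order equations with pointwise controls, a coercive lower semicontinuous control cost, and coefficients that are locally Lipschitz in space. Under a transversality condition, a unique optimal control exists for every terminal value and every source term, although neither the control set nor the control cost need be convex. Two examples show that the condition is necessary and sufficient in a model with constant coefficients, and that spatial regularity cannot be omitted.

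## 1 Introduction

We are given a backward stochastic partial differential equation (BSPDE) in evolution form,

$$
dy=[A(t)y+B(t)z+D(t)u+G(t)]\,dt+z\,dW,\qquad y(T)=\xi, \tag{1.1}
$$

together with the cost

$$
J(u)=\mathbb E\Big[\int_0^T l(t,y,z,u)\,dt+h(y(0))\Big]. \tag{1.2}
$$

The question is whether $J$ attains its infimum among controls adapted to the Brownian motion $W$. Meng, Shen and Shi [12] proved that it does when $l$ is convex in $(y,z,u)$, its state derivatives and $h_y$ are strongly monotone, and the Hamiltonian has a Lipschitz minimizer. These assumptions exclude on–off controls, integer controls and fixed charges for using the control. Our aim is to cover such problems for every pair $(\xi,G)$.

One line of work on existence uses compactness. It produces relaxed controls, which become ordinary controls under a convexity condition; see [8], and [2, 4] for backward equations. Without convexity, existence is known for generic deterministic problems [21]. For forward diffusions with nondegenerate noise and controlled drift, Girsanov's theorem gives existence without convexity in the weak formulation [5]. That argument does not apply to (1.1), where the diffusion coefficient $z$ is an unknown and may vanish.

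A second line, which includes [12], solves the Hamiltonian system. It goes back to Bismut's convex duality [3]. Later finite-dimensional work introduced domination-monotonicity conditions [17, 20] and allowed indefinite weights in backward linear-quadratic problems [16]. These results still rest on monotonicity of the system or convexity of $J$. We know of no existence theorem for BSPDEs that holds for all data and allows a nonconvex control set together with a strictly convex state cost.

We write the Hamiltonian system as an inclusion and solve it by convex duality (Theorem 3.1). This step contains the theorem of [12]. The main step is to show that the resulting relaxed control is an ordinary one. We do this for scalar second-order equations with pointwise costs and locally Lipschitz coefficients, under a transversality condition that does not involve $(\xi,G)$ (Theorems 3.2 and 3.3).

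A special case shows the effect. On a bounded domain, with Dirichlet conditions and a constant $\nu$, let

$$
dy=(-\Delta y+\nu z+u+G)\,dt+z\,dW,\qquad
J(u)=\mathbb E\Big[\int y(0)^2dx+\iint (y^2+z^2+u^2)\,dx\,dt\Big],
$$

where $u(t,x)$ must lie in a closed nonconvex set $K\subset\mathbb R$. *An optimal control exists for all $(\xi,G)$ if and only if $\nu\neq0$ and $K$ has only one point nearest to the origin.* For $K=\{0,1\}$, an arbitrarily small nonzero $\nu$ therefore restores existence.

The reason is as follows. Relaxation can be needed only where the adjoint state stays at a switching level. There its drift and its diffusion are both prescribed, and this prescribes both $y$ and $z$. Transversality says that the prescribed $z$ is not the diffusion coefficient of the prescribed $y$. To justify the statement about the drift we combine interior regularity with Tsirelson's method of correlated copies [18], which Warren [19] applied to sticky Brownian motion.

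Section 2 sets up the problem. Section 3 contains the results and their proofs. Section 4 tests the hypotheses on two examples, and Section 5 comments on the scope.

## 2 Preliminaries and problem formulation

Let $W$ be a one-dimensional Brownian motion on $[0,T]$ with its augmented natural filtration $(\mathscr F_t)$. Let $V\subset H\subset V^*$ be a Gelfand triple of separable Hilbert spaces, and let $U$ be a separable Hilbert space. We write $M^2(X)$ for the predictable $X$-valued processes with $\mathbb E\int_0^T\|\cdot\|_X^2dt<\infty$. Predictable $\sigma$-fields are completed, and "a.e." refers to $dt\,dP$ or $dt\,dP\,dx$. We often omit the arguments $t,\omega,x$.

**Assumption H** consists of four conditions.

**(H.1)** $\xi\in L^2(\mathscr F_T;H)$ and $G\in M^2(H)$. The processes $A,B,D$ are predictable and uniformly bounded in $\mathscr L(V,V^*)$, $\mathscr L(H,V^*)$ and $\mathscr L(U,H)$, respectively.

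**(H.2)** For some $\alpha>0$ and $C$, and all $v\in V$,
$$2\langle Av,v\rangle+C\|v\|_H^2\ge\alpha\|v\|_V^2+\|B^*v\|_H^2.$$

**(H.3)** The cost $l$ is jointly measurable, predictable in $(t,\omega)$, and takes values in $(-\infty,+\infty]$. For $y,k\in V$ and $z\in H$,
$$\inf_{u\in U}\{(Du,k)_H+l(t,y,z,u)\}=F(t,y,z)+\varphi(t,k),\qquad\varphi(t,0)=0.$$
Here $F,\varphi$ are predictable, and for some $\eta\in M^2(\mathbb R)$,
$$|F|\le C(\eta^2+\|y\|_V^2+\|z\|_H^2),\qquad|\varphi|\le C(\eta^2+\|k\|_V^2).$$
Some $u\in M^2(U)$ has finite cost.

**(H.4)** $F$ is strictly convex and Gâteaux differentiable in $(y,z)$. The function $h:H\to\mathbb R$ is convex, continuous and Gâteaux differentiable.

Convexity and the growth bound give $\|F_y\|_{V^*}+\|F_z\|_H\le C(|\eta|+\|y\|_V+\|z\|_H)$. The function $\varphi(t,\cdot)$ is concave and continuous, and $\partial\varphi$ denotes its superdifferential.

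We use the following linear theory [6, 10]. Under (H.1) and (H.2), for $r\in M^2(V^*)$, $s\in M^2(H)$ and $k_0\in H$, the equations

$$
\begin{aligned}
dy&=(Ay+Bz+r)\,dt+z\,dW,&y(T)&=\xi,\\
dk&=-(A^*k+r)\,dt-(B^*k+s)\,dW,&k(0)&=k_0
\end{aligned}
$$

have unique solutions. Itô's formula holds for $(k,y)_H$, and

$$
\begin{aligned}
\mathbb E\sup_t\|y\|_H^2+\|y\|_{M^2(V)}^2+\|z\|_{M^2(H)}^2&\le C\big(\mathbb E\|\xi\|_H^2+\|r\|_{M^2(V^*)}^2\big),\\
\mathbb E\sup_t\|k\|_H^2+\|k\|_{M^2(V)}^2&\le C\big(\|k_0\|_H^2+\|r\|_{M^2(V^*)}^2+\|s\|_{M^2(H)}^2\big).
\end{aligned}\tag{2.1}
$$

Note that $y(0)$ is deterministic. Since $l\ge F$, the cost $J$ is well defined in $(-\infty,+\infty]$.

**Problem 2.1.** Minimize $J$ over $M^2(U)$.

The main theorem concerns the following case. Let $\mathcal O\subset\mathbb R^d$ be bounded and open, let $V=H_0^1(\mathcal O)$ and $H=U=L^2(\mathcal O)$, and let $D$ be the identity. Put

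$$
Ay=-\operatorname{div}(a\nabla y)-b\cdot\nabla y-cy,\qquad Bz=-\operatorname{div}(\sigma z)+\nu z,
$$

$$
l(t,y,z,u)=\int_{\mathcal O}\big[f(t,x,y(x),z(x))+N(t,x,u(x))\big]dx.
$$

**Assumption B** requires $\xi,G,h$ to be as above, together with three conditions.

**(B.1)** $a,b,c,\sigma,\nu$ are bounded predictable random fields, $a$ is symmetric, and $2a-\sigma\sigma^{\top}\ge\kappa I$ for some $\kappa>0$.

**(B.2)** $f$ is a predictable field that is $C^1$ and strictly convex in $(y,z)\in\mathbb R^2$. Moreover $|f|\le C(\eta^2+y^2+z^2)$ for some $\eta\in M^2(H)$.

**(B.3)** $N$ is jointly measurable, predictable, and lower semicontinuous in $u\in\mathbb R$, with values in $[0,+\infty]$. Moreover $\min_uN=0$ and $N\ge\kappa u^2-\eta^2$.

The control set is $\{u:N<\infty\}$. The adjoint operators are
$$A^*k=-\operatorname{div}(a\nabla k)+\operatorname{div}(bk)-ck,\qquad B^*k=\sigma\cdot\nabla k+\nu k.$$

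For $\theta\in\mathbb R$ define

$$
n(\theta)=\min_u\{\theta u+N(u)\},\qquad \mathcal M(\theta)=\operatorname*{argmin}_u\{\theta u+N(u)\}.
$$

Let $\gamma_-(\theta)$ and $\gamma_+(\theta)$ be the least and greatest points of the compact set $\mathcal M(\theta)$. They are measurable and bounded by $C(|\eta|+|\theta|)$, and $\partial n(\theta)=[\gamma_-(\theta),\gamma_+(\theta)]$. Thus Assumption B implies Assumption H, with $F=\int f\,dx$ and $\varphi(k)=\int n(k(x))\,dx$.

This $\varphi$ is continuous on $H$, so its supergradients belong to $H$. Localizing in $x$ gives

$$
w\in\partial\varphi(k)\iff\gamma_-(k)\le w\le\gamma_+(k)\ \text{ a.e. in }\mathcal O. \tag{2.2}
$$

The *switching levels* are the elements of

$$
\Theta(t,\omega,x)=\{\theta:\mathcal M(\theta)\text{ is not an interval}\}.
$$

They are kinks of the concave function $n$, so $\Theta(t,\omega,x)$ is countable. It is empty when $N$ is convex.

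Regularity is required only in the region where switching levels occur.

**(R)** There is an open set $\mathcal O_0\subset\mathcal O$ outside which $\Theta=\emptyset$ a.e. On each compact subset of $\mathcal O_0$, uniformly in $(t,\omega)$, the fields $a,b,\sigma,\nu$ are Lipschitz in $x$ and
$$|f_z(x,y,z)-f_z(x',y',z')|\le C\big(|y-y'|+|z-z'|+(1+|y|+|z|)|x-x'|\big).$$

**Definition 2.2.** A field $\theta\in M^2(H^2(\mathcal O_0))$ is a *regular level* if the following hold.

1. $d\theta=\theta^{(1)}dt+\theta^{(2)}dW$ with $\theta^{(1)},\theta^{(2)}\in M^2(L^2(\mathcal O_0))$.
2. There are predictable fields $Y,Z$ on $\mathcal O_0$ such that
$$f_y(Y,Z)=-\theta^{(1)}-A^*\theta,\qquad f_z(Y,Z)=-\theta^{(2)}-B^*\theta. \tag{2.3}$$
3. $Y=Y_0+Y_1$, where $Y_0$ is deterministic and measurable. For a.e. $x$, the process $Y_1(\cdot,x)$ is a continuous semimartingale with martingale part $\int S(\cdot,x)\,dW$, for a predictable field $S$.

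By *transversality* we mean either of the following two conditions.

**(T.1)** There are countably many regular levels $\theta_j$, with associated fields $Z_j,S_j$, with this property. For a.e. $(t,\omega,x)$, each element of $\Theta(t,\omega,x)$ equals $\theta_j(t,\omega,x)$ for some $j$ such that $Z_j\ne S_j$ at that point.

**(T.2)** On $\mathcal O_0$ we have $\sigma=0$, and $a,b,c,\nu,f,N$ are deterministic. For a.e. $(t,x)$,
$$f_z(t,x,y,0)+\nu(t,x)\theta\ne0\qquad\text{for all }y\in\mathbb R,\ \theta\in\Theta(t,x).$$

Condition (T.1) allows random coefficients. Condition (T.2) allows the control set and the control cost to depend on $(t,x)$ in a merely measurable way.

## 3 Main Results

The Hamiltonian system is the inclusion

$$
\left\{\begin{aligned}
dk&=-[A^*k+F_y(y,z)]\,dt-[B^*k+F_z(y,z)]\,dW,\\
dy&=[Ay+Bz+w+G]\,dt+z\,dW,\qquad w\in\partial\varphi(k),\\
k(0)&=-h_y(y(0)),\qquad y(T)=\xi.
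\end{aligned}\right.\tag{3.1}
$$

For $v\in M^2(V^*)$, let $(y^v,z^v)$ solve (1.1) with $v$ in place of $Du$. Given a solution of (3.1), put

$$
\begin{aligned}
\mathcal D(v)={}&\mathbb E\int_0^T\big[F(y^v,z^v)-F(y,z)-\langle F_y(y,z),y^v-y\rangle-(F_z(y,z),z^v-z)_H\big]dt\\
&+h(y^v(0))-h(y(0))-\big(h_y(y(0)),y^v(0)-y(0)\big)_H.
\end{aligned}
$$

By (H.4), $\mathcal D(v)\ge0$. Equality holds exactly when $(y^v,z^v)=(y,z)$, that is, when $v=w$.

We state two theorems on (3.1) and deduce the main result from them. Their proofs come afterwards.

**Theorem 3.1.** *Under Assumption H, the system (3.1) has a unique solution*
$$(k,y,z,w)\in M^2(V)\times M^2(V)\times M^2(H)\times M^2(V^*).$$
*There is a number $J^*$ such that, for every $u\in M^2(U)$,*

$$
J(u)=J^*+\mathcal D(Du)+\mathbb E\int_0^TR^u\,dt, \tag{3.2}
$$

*where $R^u=l(y^{Du},z^{Du},u)+(Du,k)_H-F(y^{Du},z^{Du})-\varphi(k)\ge0$.*

**Theorem 3.2.** *Suppose that Assumption B, condition (R), and one of (T.1), (T.2) hold. Then the solution of (3.1) satisfies $k(t,\omega,x)\notin\Theta(t,\omega,x)$ a.e.*

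**Theorem 3.3 (Main theorem).** *Let Assumption B hold, and let $(k,y,z,w)$ solve (3.1).*

*(i) We have $\inf J=J^*$. An optimal control exists if and only if $w\in\mathcal M(k)$ a.e., and then $w$ is the only one.*

*(ii) If (R) and one of (T.1), (T.2) hold, then Problem 2.1 has a unique optimal control for every $\xi\in L^2(\mathscr F_T;H)$ and every $G\in M^2(H)$.*

*(iii) Suppose, in addition to the hypotheses of (ii), that $\mathcal M(\theta)$ is a single point whenever $\theta\notin\Theta$. Then the optimal control is $\gamma_-(k)$, and every minimizing sequence converges to it in $M^2(H)$.*

*Proof.* (i) By (2.2), $w\in M^2(H)$ and $w=\lambda u_-+(1-\lambda)u_+$, where $u_\pm=\gamma_\pm(k)$ and $\lambda$ is a predictable field with values in $[0,1]$. Let $\lambda'$ be such a field with finitely many values, and put $w'=\lambda'u_-+(1-\lambda')u_+$.

Define $u_j=u_-$ where the fractional part of $jt$ is less than $\lambda'$, and $u_j=u_+$ elsewhere. Then $R^{u_j}=0$. Also $u_j-w'$ is a finite sum of terms $r(jt)e$, where $r$ is bounded and periodic with mean zero, and $e\in M^2(H)$.

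We claim that the solution $(\bar y_j,\bar z_j)$ of the backward equation with source $r(jt)e$ and terminal value zero tends to zero in the norms of (2.1). By density and (2.1), we may assume $e\in M^2(V)$. Put $e_j(t)=\int_0^tr(js)e(s)\,ds$. The Riemann–Lebesgue lemma and dominated convergence give $e_j\to0$ in $M^2(V)$ and $e_j(T)\to0$ in $L^2(\Omega;H)$. The pair $(\bar y_j-e_j,\bar z_j)$ solves the backward equation with source $Ae_j$ and terminal value $-e_j(T)$. The claim now follows from (2.1).

By (3.2), $J(u_j)\to J^*+\mathcal D(w')$. Letting $\lambda'\to\lambda$ uniformly gives $\inf J=J^*$. By (3.2) again, $J(u)=J^*$ holds exactly when $u=w$ and $u\in\mathcal M(k)$ a.e.

(ii) By Theorem 3.2, $\mathcal M(k)=[\gamma_-(k),\gamma_+(k)]$ a.e. Hence $w\in\mathcal M(k)$ by (2.2), and (i) applies.

(iii) Now $\mathcal M(k)=\{w\}$ a.e. If $(u_j)$ is minimizing, then (3.2) shows that $R_j=N(u_j)+ku_j-n(k)$ tends to zero in $L^1(dt\,dP\,dx)$. Along any subsequence on which $R_j\to0$ a.e., coercivity and lower semicontinuity give $u_j\to w$ a.e. Since $u_j^2\le C(R_j+\eta^2+k^2)$, Vitali's theorem gives convergence in $L^2$. ∎

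**Remark 3.4 (Comparison with [12]).** Assumptions (A.1)–(A.5) of [12] imply Assumption H. Here we read $h$ as a function on $H$, where $y(0)$ lies, and $l_y$ as an element of $V^*$.

Indeed, let $\gamma$ be the minimizer in (A.5) and put $\Gamma(k)=D\gamma(D^*k)$. The infimum in (H.3) is concave in $k$ and has the continuous supergradient $\Gamma(k)$, which does not depend on $(y,z)$. So (H.3) and (H.4) hold with
$$F(y,z)=l(y,z,\gamma(0)),\qquad\varphi(k)=\int_0^1(\Gamma(sk),k)_H\,ds,\qquad\partial\varphi(k)=\{\Gamma(k)\}.$$
The difference $l(y,z,\gamma(D^*k))-F(y,z)$ is independent of $(y,z)$, so (3.1) is the system of [12].

By (3.2), the control $\gamma(D^*k)$ is optimal whenever it is admissible, as it is taken to be in [12]. The optimal state and $Du$ are unique, and so is $u$ when the Hamiltonian has only one minimizer.

*Proof of Theorem 3.1.* The argument is convex duality in the manner of [3]. For $v\in M^2(V^*)$ set

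$$
\Phi(v)=\mathbb E\int_0^TF(y^v,z^v)\,dt+h(y^v(0)),\qquad\Psi(v)=\mathbb E\int_0^T\psi(t,v)\,dt,
$$

where $\psi(t,v)=\sup_{k\in V}\{\varphi(t,k)-\langle v,k\rangle\}$.

*Existence.* The functional $\Phi$ is convex, continuous and Gâteaux differentiable. By (H.3),
$$\psi\ge0,\qquad\psi(v)\ge\frac{\|v\|_{V^*}^2}{4C}-C\eta^2,\qquad\psi(Du)\le l(y,z,u)-F(y,z).$$
So $\Psi$ is proper, convex, lower semicontinuous and quadratically coercive. Since $\Phi$ has a continuous affine minorant, $\Phi+\Psi$ has a minimizer $w$.

Put $(y,z)=(y^w,z^w)$, and let $k$ solve the forward equation in (3.1). Itô's formula for $(k,y^v-y)_H$ gives

$$
\Phi(v)-\Phi(w)=\mathbb E\int_0^T\langle v-w,k\rangle\,dt+\mathcal D(v). \tag{3.3}
$$

In particular $k$ is the derivative of $\Phi$ at $w$. Hence $w$ minimizes $\Psi(v)+\mathbb E\int_0^T\langle v,k\rangle\,dt$.

We use Rockafellar's theorem [15]: conjugate normal convex integrands on a separable Hilbert space define conjugate integral functionals on $L^2$, provided neither functional is identically $+\infty$. Applied to $-\varphi$, it shows that the last minimum equals $\mathbb E\int_0^T\varphi(k)\,dt$. Since $\psi(w)+\langle w,k\rangle\ge\varphi(k)$ pointwise, we get

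$$
\psi(w)+\langle w,k\rangle=\varphi(k)\quad\text{a.e.} \tag{3.4}
$$

This says that $w\in\partial\varphi(k)$.

*Uniqueness.* Every solution satisfies (3.3) and (3.4). It therefore satisfies
$$(\Phi+\Psi)(v)\ge(\Phi+\Psi)(w)+\mathcal D(v).$$
So $w$ is the unique minimizer of $\Phi+\Psi$, and it determines $y,z,k$. Finally, (3.2) follows from (3.3) and (3.4) with $J^*=(\Phi+\Psi)(w)$. ∎

The proof of Theorem 3.2 needs two lemmas. The first is an interior version of the usual $H^2$ estimates; compare [6, 7].

**Lemma 3.5.** *Let Assumption B and (R) hold, and let $\zeta\in C_c^\infty((0,T)\times\mathcal O_0)$. Then $\zeta y,\zeta k\in M^2(H^2(\mathcal O))$ and $\zeta z\in M^2(V)$. Consequently $\zeta y$ and $\zeta k$ are Itô processes whose drift and diffusion coefficients lie in $M^2(H)$.*

*Proof.* The operators $A_0=-\operatorname{div}(a\nabla\,\cdot)$ and $B_0=-\operatorname{div}(\sigma\,\cdot)$ satisfy (H.2). The pair $(\hat y,\hat z)=(\zeta y,\zeta z)$ solves
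$$d\hat y=(A_0\hat y+B_0\hat z+r)\,dt+\hat z\,dW,\qquad\hat y(T)=0,$$
where
$$r=\zeta(-b\cdot\nabla y-cy+\nu z+w+G)+y\,\partial_t\zeta+\operatorname{div}(ya\nabla\zeta)+(a\nabla y+z\sigma)\cdot\nabla\zeta.$$
By (R) and (2.2), $r\in M^2(H)$.

Let $\tau^\epsilon$ be a small translation in a coordinate direction, and let $\partial^\epsilon$ be the corresponding difference quotient. Then $(\partial^\epsilon\hat y,\partial^\epsilon\hat z)$ solves the same equation with source
$$\partial^\epsilon r-\operatorname{div}\big((\partial^\epsilon a)\tau^\epsilon\nabla\hat y+(\partial^\epsilon\sigma)\tau^\epsilon\hat z\big).$$
This source is bounded in $M^2(V^*)$ uniformly in $\epsilon$. So (2.1) gives $\hat y\in M^2(H^2)$ and $\hat z\in M^2(V)$.

This holds for every cutoff, so (R) yields $\zeta f_z(y,z)\in M^2(V)$. Hence $\hat k=\zeta k$ solves
$$d\hat k=-(A_0\hat k+r_1)\,dt-(\sigma\cdot\nabla\hat k+r_2)\,dW,\qquad\hat k(0)=0,$$
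with $r_1\in M^2(H)$ and $r_2=\zeta(\nu k+f_z)-k\sigma\cdot\nabla\zeta\in M^2(V)$. The equation for $\partial^\epsilon\hat k$ has the sources
$$\partial^\epsilon r_1-\operatorname{div}\big((\partial^\epsilon a)\tau^\epsilon\nabla\hat k\big),\qquad\partial^\epsilon r_2+(\partial^\epsilon\sigma)\cdot\tau^\epsilon\nabla\hat k.$$
They are bounded in $M^2(V^*)$ and $M^2(H)$, respectively. So (2.1) gives $\hat k\in M^2(H^2)$. ∎

The second lemma is an auxiliary fact about real processes. Part (ii) depends on the filtration being Brownian: it fails for sticky reflected Brownian motion. The method is that of Tsirelson [18] and Warren [19], and the exponent $1/(1+\rho)$ comes from Gaussian hypercontractivity, as in [13]. We include a proof to keep the paper self-contained. For Tanaka's formula and the occupation formula, see [14, Ch. VI].

**Lemma 3.6.** *Work in the augmented natural filtration of a finite-dimensional Brownian motion $W$.*

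*(i) Let $X$ be a continuous real semimartingale with martingale part $\int q\cdot dW$, and let $Y_0$ be a deterministic measurable function. Then $q=0$ a.e. on $\{X=Y_0\}$.*

*(ii) If $dX=\mu\,dt+q\cdot dW$ with $\mu,q$ square integrable on $[0,T]\times\Omega$, then $\mu=0$ a.e. on $\{X=0\}$.*

*Proof.* (i) Let $\tilde X$ be an independent copy of $X$. The occupation formula for $X-\tilde X$ gives $q=0$ a.e. on $\{X=\tilde X\}$. Therefore
$$\int_0^T\mathbb E\big[(|q_t|\wedge1)1_{\{X_t=Y_0(t)\}}\big]\,P(X_t=Y_0(t))\,dt=0,$$
which proves (i).

(ii) Take an independent copy $\tilde W$ of $W$ and $\rho\in(0,1)$. Put $W'=\rho W+\sqrt{1-\rho^2}\,\tilde W$. Let $X',\mu',q'$ be the same functionals of $W'$ as $X,\mu,q$ are of $W$. In the joint filtration,
$$dX'=\mu'dt+q'\cdot dW',\qquad d\langle X,X'\rangle=\rho\,q\cdot q'\,dt.$$

Fix $s<t$ and $\Gamma\in\mathscr F_s$. We first show that

$$
\mathbb E\,1_\Gamma\big[(X\wedge X')_t-(X\wedge X')_s\big]\le\mathbb E\,1_\Gamma\int_s^t1_{\{(X,X')\ne(0,0)\}}\big(1_{\{X\le X'\}}\mu+1_{\{X>X'\}}\mu'\big)dr. \tag{3.5}
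$$

Put $\beta=1/(1+\rho)\in(\frac12,1)$. For $\delta\in(0,1)$ choose a smooth positive function $m$ with $m(x)=x$ for $x\ge\delta/2$. Define
$$g(x,x')=\tfrac\delta2+\delta^{1/2-\beta}\big(m(x)m(x')\big)^\beta,\qquad\bar g=g(X+\delta,X'+\delta),\qquad\bar x=(X\wedge X')+\delta.$$

On $\{\bar g<\bar x\}$, both $x=X+\delta$ and $x'=X'+\delta$ exceed $\bar g>\delta/2$. There the first derivatives of $g$ are $\beta(\bar g-\delta/2)/x$ and $\beta(\bar g-\delta/2)/x'$, which lie in $[0,1]$. Since $1-\beta=\rho\beta$, the second-order term in Itô's formula for $\bar g$ equals, on the same set,
$$-\tfrac12\rho\beta^2\big(\bar g-\tfrac\delta2\big)\Big|\frac qx-\frac{q'}{x'}\Big|^2\le0.$$

Applying Tanaka's formula to both minima, we obtain

$$
d(\bar g\wedge\bar x)=\pi\,dX+\pi'\,dX'-dL \tag{3.6}
$$

with $L$ nondecreasing. Here $(\pi,\pi')=\nabla g$ on $\{\bar g<\bar x\}$, and $(\pi,\pi')=(1_{\{X\le X'\}},1_{\{X>X'\}})$ elsewhere.

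Let $\delta\downarrow0$ at a fixed time and sample point. There are three cases.

- If $X=X'=0$, then $\bar g=\delta/2+\delta^{\beta+1/2}<\delta=\bar x$ for small $\delta$, and $\pi=\pi'=\beta\delta^{\beta-1/2}\to0$.
- If $X\wedge X'<0$, then $\bar x<0<\bar g$ for small $\delta$.
- If $X\wedge X'\ge0$ and $X\vee X'>0$, then $\bar g/\bar x\ge\delta^{1/2-\beta}\bar x^{\beta-1}(X\vee X')^\beta\to\infty$.

In all cases $\bar g\wedge\bar x\to X\wedge X'$, and $|\bar g\wedge\bar x|\le|X|+|X'|+1$. Integrate (3.6) over $[s,t]$, multiply by $1_\Gamma$ and take expectations. Dominated convergence gives (3.5).

Now let $\rho\uparrow1$. For every square integrable variable or process $v$ depending on $W$, its copy $v'$ converges to $v$ in $L^2$. This is clear for bounded continuous functionals, and it extends by density because $v\mapsto v'$ is an isometry. We apply it to $X_s$, $X_t$, $\mu$ and $1_{\{X=0\}}$.

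The integrand in (3.5) differs from $1_{\{X\ne0\}}\mu$ by at most
$$|\mu-\mu'|+|\mu|\,|1_{\{X=0\}}-1_{\{X'=0\}}|.$$
The left side of (3.5) tends to $\mathbb E\,1_\Gamma\int_s^t\mu\,dr$. Therefore $\mathbb E\,1_\Gamma\int_s^t1_{\{X=0\}}\mu\,dr\le0$. Replacing $X$ by $-X$ gives equality. So $\int_0^\cdot1_{\{X=0\}}\mu\,dr$ is a continuous martingale of finite variation, and it vanishes. ∎

*Proof of Theorem 3.2.* It suffices to work in a cylinder compactly contained in $(0,T)\times\mathcal O_0$. Choose a cutoff $\zeta$ equal to one on it. We use two standard facts.

(a) Suppose that $X=\int_0^\cdot\mu\,dt+\int_0^\cdot q\,dW$ with $\mu,q\in M^2(H)$. Then for a.e. $x$, the process $X(\cdot,x)$ agrees a.e. with the real Itô process with coefficients $\mu(\cdot,x)$ and $q(\cdot,x)$. This is immediate for simple integrands and follows in general from the Itô isometry.

(b) The first and second derivatives of an $H^2$ function vanish a.e. on its zero set. This is [9, Lemma 7.7], applied twice.

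*Case (T.1).* Let $\theta$ be a regular level. By Lemma 3.5 and (a), Lemma 3.6 applies to $\zeta(k-\theta)(\cdot,x)$ for a.e. $x$. So a.e. on $\{k=\theta\}$ within the cylinder,
$$A^*k+f_y(y,z)=-\theta^{(1)},\qquad B^*k+f_z(y,z)=-\theta^{(2)}.$$
By (b) and (R), $A^*k=A^*\theta$ and $B^*k=B^*\theta$ a.e. on this set. The gradient of a strictly convex function is injective, so (2.3) gives $(y,z)=(Y,Z)$ there.

In particular, the semimartingale $(\zeta y-Y_1)(\cdot,x)$ equals the deterministic function $Y_0(\cdot,x)$ on this set. Lemma 3.6(i) gives $z=S$ there. Thus $Z=S$ a.e. on $\{k=\theta\}$. By (T.1), the set $\{k\in\Theta\}$ is covered, up to a null set, by the countably many null sets $\{k=\theta_j,\ Z_j\ne S_j\}$.

*Case (T.2).* Let $(\tilde W,\tilde k,\tilde y,\tilde z)$ be an independent copy of $(W,k,y,z)$. Apply Lemma 3.6 to $\zeta(k-\tilde k)(\cdot,x)$ in the filtration of $(W,\tilde W)$. The two copies have the same coefficients in $\mathcal O_0$, and $A^*(k-\tilde k)=0$ a.e. on $\{k=\tilde k\}$ by (b). So a.e. on that set,
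$$f_y(y,z)=f_y(\tilde y,\tilde z),\qquad f_z(y,z)=-\nu k=f_z(\tilde y,\tilde z).$$
Hence $y=\tilde y$ there. Lemma 3.6(i), applied to $\zeta(y-\tilde y)(\cdot,x)$, then gives $z=0$ there. We conclude that

$$
f_z(y,0)+\nu k=0\quad\text{a.e. on }\{k=\tilde k\}. \tag{3.7}
$$

For rational $r$, define the deterministic measurable function
$$\theta_r(t,x)=\sup\{\theta\in\mathbb Q:\gamma_-(t,x,\theta)>r\}.$$
By concavity of $n$, each $\theta\in\Theta(t,x)$ equals $\theta_r(t,x)$ for any rational $r\in(\gamma_-(\theta),\gamma_+(\theta))$. Put
$$p_r(t,x)=P\big(k=\theta_r,\ f_z(y,0)+\nu k\ne0\big).$$
Independence and (3.7) give $\iint p_r^2\,dx\,dt=0$ over the cylinder. By (T.2), these events cover $\{k\in\Theta\}$ as $r$ ranges over $\mathbb Q$. So this set is null. ∎

## 4 Examples

The first example is the Dirichlet problem of [12, Section 4], with a general control cost. Let
$$f=y^2+z^2,\qquad h(y)=\|y\|_H^2,$$
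and let $N=N(u)$ be independent of $(t,\omega,x)$. Assume (B.1) and (B.3). Then $\Theta$ is a fixed countable subset of $\mathbb R$.

**Theorem 4.1.** *(i) Let $a,b,\sigma,\nu$ be locally Lipschitz in $x$, uniformly in $(t,\omega)$, and let $c-\operatorname{div}b$ be deterministic. If $\nu\theta\ne0$ a.e. for each $\theta\in\Theta$, then there is a unique optimal control for every $(\xi,G)$.*

*(ii) Let $a,b,c,\nu$ be constant and $\sigma=0$. An optimal control exists for every $(\xi,G)$ if and only if $\nu\theta\ne0$ for each $\theta\in\Theta$.*

*Proof.* (i) Each constant $\theta$ is a regular level, with
$$Y=\tfrac12\theta(c-\operatorname{div}b),\qquad S=0,\qquad Z=-\tfrac12\nu\theta.$$
So (T.1) holds, and Theorem 3.3 applies.

(ii) Only necessity remains. Suppose that $\theta\in\Theta$ and $\nu\theta=0$. Choose $u_0\in[\gamma_-(\theta),\gamma_+(\theta)]\setminus\mathcal M(\theta)$, and choose $\zeta\in C_c^\infty((0,T)\times\mathcal O)$ equal to one on a nonempty open set. Put
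$$k=\theta\zeta,\qquad y=-\tfrac12(\partial_tk+A^*k),\qquad z=0.$$
Let $w=u_0$ on $\{k=\theta\}$ and $w=\gamma_-(k)$ elsewhere. Since $\nu k=0$, these functions solve (3.1) for $\xi=0$ and $G=\partial_ty-Ay-w$. But $w\notin\mathcal M(k)$ on a set of positive measure. By Theorem 3.3(i), there is no optimal control. ∎

For a nonempty closed set $K$, take $N(u)=u^2-\operatorname{dist}(0,K)^2$ on $K$ and $N=+\infty$ elsewhere. Then $\mathcal M(\theta)$ is the set of points of $K$ nearest to $-\theta/2$. Hence
$$\Theta=\{-(u_1+u_2):(u_1,u_2)\text{ is a bounded component of }\mathbb R\setminus K\}.$$
This proves the statement in the introduction.

The theorem also covers the fixed-charge cost $N(u)=u^2+1_{\{u\ne0\}}$, studied for deterministic equations in [11]. Here $\Theta=\{\pm2\}$. In both cases Theorem 3.3(iii) applies under the hypotheses of Theorem 4.1(i).

The second example is the tracking of a noisy target. Let $b,c,\sigma,\nu$ vanish, let $a$ satisfy (B.1), and put
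$$f=(y-y_d)^2+(z-z_d)^2,\qquad h(y)=\|y-y_0\|_H^2,$$
with $y_d,z_d\in M^2(H)$ and $y_0\in H$. On an open set $\mathcal O_0$ the control cost is a fixed function $N_0(u)$ satisfying (B.3). Outside $\mathcal O_0$ the control must vanish.

Assume that, for a.e. $x\in\mathcal O_0$, the process $y_d(\cdot,x)$ is a continuous semimartingale with martingale part $\int S(\cdot,x)\,dW$, where $S$ is a predictable field with

$$
S\ne z_d\quad\text{a.e. in }[0,T]\times\Omega\times\mathcal O_0. \tag{4.1}
$$

**Theorem 4.2.** *(i) Let $a$ and $z_d$ be locally Lipschitz in $x\in\mathcal O_0$, uniformly in $(t,\omega)$. Then there is a unique optimal control for every such $N_0$ and every $(\xi,G)$.*

*(ii) For $d=2$, existence can fail if $a$ and $z_d$ are only bounded and measurable, even though (B.1) and (4.1) hold.*

*Proof.* (i) Each constant is a regular level with $(Y,Z)=(y_d,z_d)$. So (4.1) gives (T.1).

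(ii) Take $\mathcal O=(-2,2)^2$, $Q=(-1,1)^2$ and $\mathcal O_0=(-\frac14,\frac14)^2$. Let $N_0=0$ on $\{\pm1\}$ and $N_0=+\infty$ elsewhere.

*Step 1: a vector field that vanishes where its divergence does not.* Choose $p_1\in C_c^\infty(Q;\mathbb R^2)$ whose divergence $g$ equals one on $(-\frac12,\frac12)^2$. Alberti's theorem [1] states that a Borel vector field on a bounded open set agrees with the gradient of a $C^1$ function outside a set of arbitrarily small measure.

Apply it to $p_1$ rotated by a right angle, and multiply the resulting function by a cutoff. We obtain $\chi\in C_c^1(Q)$ and a compact set $\Sigma\subset(-\frac18,\frac18)^2$ of positive measure such that
$$p_0=p_1-(-\partial_2\chi,\partial_1\chi)$$
vanishes on $\Sigma$. The field $p_0$ is bounded, vanishes outside $Q$, and satisfies $\operatorname{div}p_0=g$.

By Vitali's covering theorem, almost all of $Q\setminus\Sigma$ is covered by disjoint open $\ell^1$-balls contained in it. Let $x_i$ be their centres and $r_i$ their radii, and put
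$$v(x)=\sum_i(r_i-|x-x_i|_1)^+.$$
This function is Lipschitz and vanishes outside $Q\setminus\Sigma$. We have $|\partial_1v|=|\partial_2v|=1$ a.e. in $Q\setminus\Sigma$, and $\nabla v=0$ a.e. elsewhere.

*Step 2: the coefficients.* Let $\tau=\inf\{t:|W_t|=\frac18\}\wedge T$ and $\hat x=x-W_{t\wedge\tau}e_1$, where $e_1=(1,0)$. For a small $\varepsilon\in(0,1)$, set $y_d=-\frac\varepsilon2W_t\,g(\hat x)$. For $t\le\tau$ put
$$k=v(\hat x),\qquad z_d=-\tfrac12\partial_1k,\qquad p=\tfrac12(\partial_1k)e_1+\varepsilon W_t\,p_0(\hat x).$$

Where $\hat x\in Q\setminus\Sigma$, we have a.e. $|\nabla k|^2=2$, $|p|\le1$ and $p\cdot\nabla k\ge\frac14$, provided $\varepsilon$ is small. There we define
$$a=\frac{pp^\top}{p\cdot\nabla k}+I-\tfrac12\nabla k\,\nabla k^\top.$$
These matrices are positive definite, and $(p,\nabla k)$ ranges in a compact set. So they are uniformly bounded and uniformly elliptic. Elsewhere $p=\nabla k=0$ a.e., and we set $a=I$. In both cases $a\nabla k=p$.

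Itô's formula, tested against smooth functions, gives for $t\le\tau$

$$
dk=\tfrac12\partial_1^2k\,dt-\partial_1k\,dW=[\operatorname{div}(a\nabla k)+2y_d]\,dt+2z_d\,dW. \tag{4.2}
$$

For $t>\tau$ set $a=I$ and $z_d=0$, and continue $k$ by $dk=(\Delta k+2y_d)\,dt$. On $\mathcal O_0$ we have $y_d=-\varepsilon W/2$, so $S=-\varepsilon/2$. Since $z_d\in\{0,\pm\frac12\}$ a.e., (4.1) holds.

*Step 3: the data.* Put $w=-1_{\mathcal O_0}\operatorname{sgn}k$, with $\operatorname{sgn}0=0$. Take $\xi=0$, $G=-w$ and $y_0=v/2$. By (4.2), $(k,0,0,w)$ solves (3.1). The set $\{t\le\tau,\ \hat x\in\Sigma\}$ has positive measure, and on it $x\in\mathcal O_0$ and $w=0\notin\{\pm1\}$. By Theorem 3.3(i), there is no optimal control. ∎

In (4.2) the source $2y_d$ is nonzero on a subset of $\{k=0\}$ of positive measure. So the vanishing of the drift on level sets does not extend to weak solutions of stochastic parabolic equations with measurable coefficients, even in a Brownian filtration.

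## 5 Conclusion

In a general Gelfand triple, the Hamiltonian system of [12] is uniquely solvable as an inclusion under Assumption H. For scalar second-order equations satisfying Assumption B and (R), transversality replaces convexity in the control and gives a unique optimal control for all data. The examples show that neither transversality nor (R) can simply be deleted.

The state equation remains linear and the state cost strictly convex throughout. Theorem 3.3 does not cover systems, nonlocal operators, or costs depending on $\nabla y$.
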